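# Exact Depersonalization in Federated Learning: Recovering Local Gradients from Personalized Models Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL), a client personalizes a model by running $\tau$ gradient steps on its own loss. Averaging such models gives a biased solution on heterogeneous data, and depersonalized FL (FedDeper) aims to reduce the bias by using them in reverse. We ask whether personalization can be undone exactly, that is, whether the $\tau$-step map determines the gradient that generated it. We prove that it does on the basin of any nondegenerate local optimum at which the Hessian is Dini continuous. This holds for every dimension, every $\tau$ and every condition number, and the Dini condition cannot be weakened. For strongly convex losses with Lipschitz Hessians, we then show that an error $\delta$ in the personalized models costs $\mathcal O(\sqrt\delta\log(1/\delta))$ in the global model, and that $\Omega(\sqrt\delta)$ is unavoidable. The results are information-theoretic: our procedure uses a number of local runs that is polynomial in the accuracy but exponential in the dimension.

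**Index Terms**—Federated learning, depersonalization, client drift, identifiability, iterative roots

## I. Introduction

Federated learning trains a common model on data that never leave the clients. To save communication, FedAvg [1] lets each client take $\tau$ local gradient steps between aggregations. On non-iid data these steps pull each model toward a different local optimum, so the average settles at the wrong point.

This client drift has been studied closely. Works [3], [4] proved lower bounds for FedAvg, and [5], [6] quantified the trade-off between bias and conditioning on quadratics. One line of remedies (i) changes the local step, as in FedProx [7], SCAFFOLD [3] and FedSplit [8]. Another line (ii) keeps the local step and changes what surrounds it, through server optimizers [9] or relaxed initialization [10]. Within this line, Mangold et al. [11] cancel the first-order term of the bias by combining runs at two step sizes. We know of no published method of type (ii) that is exact on general non-quadratic losses at one fixed step size and one fixed $\tau$.

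Zhou, Li, Tang and Wang [2] observed that a personalized model carries information about the client's deviation. Their FedDeper uses that model in reverse, to steer a second gradient sequence. *This raises the question of how much the personalized models know on their own: if we may choose where plain local training starts, and see only where it ends, can we find the true global optimum?*

The question asks whether a gradient step is determined by its $\tau$-th iterate. Charles and Rush [12] studied these iterates and showed that they need not be gradients, but did not address uniqueness. Uniqueness of smooth iterative roots near an attracting fixed point is classical in one dimension [13]. In higher dimensions, the classical arguments [14], [15] need more derivatives than the spectral spread of the contraction, which here is at least the condition number. We show that this requirement disappears for gradient steps. Our contributions are as follows:

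- We prove that personalized models determine the local gradient under a Dini condition on the Hessian at the local optimum. The result covers strongly convex losses and coercive non-convex losses with nondegenerate critical points.
- We prove a stability bound whose exponent $1/2$ depends neither on the dimension nor on the condition number. It gives a one-round procedure with no drift floor.
- We construct instances showing that the Dini condition and the exponent $1/2$ are both sharp.

Section II states the problem, and Section III explains the recovery mechanism. Section IV gives the guarantees, Section V their limits, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Backgrounds

We consider $n\ge2$ clients and the objective

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

With exact gradients, a FedDeper client that receives $x$ repeats the following updates for $j=0,\dots,\tau-1$:

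$$v_{j+1}=v_j-\eta\nabla f_i(v_j),\qquad y_{j+1}=y_j-\eta\nabla f_i(y_j)-\rho(v_j+y_j-2x).\tag{2}$$

Here $v$ is the personalized model and $y$ is the globalized one. We keep only the first sequence. For a loss $f$, define the *gradient step* and the *personalization map* by

$$S_f(x):=x-\eta\nabla f(x),\qquad P_f:=S_f^\tau,\tag{3}$$

where powers denote composition. The step size $\eta>0$ and the integer $\tau\ge2$ are fixed and known.

A *black-box method* may choose starting points $z$ and observe $P_{f_i}(z)$. It sees no gradients, loss values or intermediate iterates. With exact gradients and fixed $(\eta,\tau)$, this class contains FedAvg and the methods of [9], [10].

For a second loss $\tilde f$ we write $S,P$ and $\tilde S,\tilde P$ for the two pairs of maps, and we set

$$\psi:=\eta(\tilde f-f),\qquad w:=\nabla\psi=S-\tilde S.\tag{4}$$

The symbol $D$ denotes the Jacobian, and $B_r$ is the closed ball of radius $r$ about the origin.

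## III. Federated Learning with Exact Depersonalization

### A. Separating the Gradient Step from Its Iterate

If a diffeomorphism $\phi$ commutes with $P$ but not with $S$, then $\phi S\phi^{-1}$ is a second $\tau$-th root of $P$. Such roots can be very smooth.

For example, let $S=\mathrm{diag}(a_1,a_2)$ with $a_1=1-\eta\mu$, $a_2=1-\eta\beta$ and $0<\mu<\beta<1/\eta$. Put $q=\log a_2/\log a_1\ge\beta/\mu$. Take a smooth function $g$ with least period $\tau\log(1/a_1)$, and let

$$\phi(x_1,x_2)=\big(x_1,\;x_2+|x_1|^q\,g(\log|x_1|)\big).$$

Then $\phi S\phi^{-1}\ne S$ is a root of $P$, and it is of class $C^k$ for every $k<q$. So any argument that avoids the condition number must use the fact that the root is a gradient.

### B. Using Volume Information Reversely

Suppose that $f$ has a nondegenerate minimizer at the origin. Put $A=DS(0)$ and $\ell=\log\det DS$. Near the origin, consider

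$$U(x):=\sum_{j\ge0}\big[\ell(S^jx)-\ell(0)\big]=\lim_{k\to\infty}\log\frac{\det DP^k(x)}{\det DP^k(0)}.\tag{5}$$

The series converges under a Dini condition. The limit on the right shows that $U$ depends on $P$ alone. Shifting the series by one term gives

$$e^{U(Sx)}\det DS(x)=\det A\cdot e^{U(x)}.\tag{6}$$

Since $S$ is the gradient of the convex function $\frac12\|x\|^2-\eta f$, equation (6) is a Monge–Ampère equation of the kind found in optimal transport [16]. Its data are determined by the personalized models. The difference $\psi$ of two candidate losses therefore satisfies an elliptic equation.

### C. Retaining Information near the Local Optimum

Equation (6) comes without boundary conditions, and the dynamics takes their place. If $P=\tilde P$, then $w$ can shrink only by a bounded factor in each application of $P$. A discrepancy anywhere in the basin thus remains visible near the optimum.

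We magnify it there by a compactness and Liouville argument, a standard technique in elliptic theory (see, e.g., [17]). The elliptic equation forces the magnified limit to be a polynomial. The identity $S^\tau=\tilde S^\tau$ then forces that polynomial to be constant, which is a contradiction.

### D. Procedure of ExactDeper and Further Discussion

Algorithm 1 turns this uniqueness into a method. It uses the class $\mathcal C$ of Assumption 3 below.

> **Algorithm 1** ExactDeper: Depersonalization from Personalized Models Alone
>
> **Input:** class $\mathcal C$, tolerance $\delta$, radius $\Lambda=\beta r_*/\mu$
>
> 1. Let $Z$ be the set of vertices of the cubes of the lattice $\sqrt\delta\,\mathbb Z^d$ that meet $B_{4\Lambda}$.
> 2. **for** each client $i$ in parallel **do**
> 3. &emsp;train from each $z\in Z$ and obtain $v_{i,z}$ with $\|v_{i,z}-P_{f_i}(z)\|\le\delta$
> 4. &emsp;**send** $(v_{i,z})_{z\in Z}$ to the server
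> 5. For each $i$, the server picks any $\hat f_i\in\mathcal C$ with $\|P_{\hat f_i}(z)-v_{i,z}\|\le\delta$ for all $z\in Z$.
> 6. Output the minimizer $\hat x$ of $\frac1n\sum_i\hat f_i$.

Line 5 is always feasible, since $f_i$ itself qualifies. The tolerance in Line 3 allows each local gradient to have an error of up to $\delta/(\eta\tau)$, because $S_{f_i}$ is nonexpansive. We make no claim that Line 5 can be carried out efficiently.

## IV. Convergence Analysis

We use the following conditions on a local loss $f$.

**Assumption 1.** *Smoothness and step size: $f\in C^2(\mathbb R^d)$, $\|\nabla^2f\|\le\beta$ and $\eta\beta<1$.*

**Assumption 2.** *Dini optimum: at a point $v^*$ we have $\nabla f(v^*)=0$ and $\nabla^2f(v^*)\succ0$. Moreover,*

$$\int_0^1\frac{\omega(r)}r\,dr<\infty,\qquad\text{where }\ \omega(r):=\sup_{\|x-v^*\|\le r}\|\nabla^2f(x)-\nabla^2f(v^*)\|.$$

**Assumption 3.** *Uniform class: fix $0<\mu<\beta<1/\eta$ and $M,r_*>0$. The class $\mathcal C$ consists of all $f\in C^2(\mathbb R^d)$ such that $\mu I\preceq\nabla^2f\preceq\beta I$, the Hessian is $M$-Lipschitz, and the minimizer lies in $B_{r_*}$.*

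Any Hessian that is Hölder continuous at $v^*$, with any positive exponent, meets the Dini condition.

**Theorem 1.** *Let $f$ and $\tilde f$ satisfy Assumption 1, and let $f$ satisfy Assumption 2 at $v^*$. If $P_f=P_{\tilde f}$, then $\nabla f=\nabla\tilde f$ on the basin $\{x:S_f^kx\to v^*\}$.*

**Corollary 1.** *Let $f$ and $\tilde f$ satisfy Assumption 1. Suppose that $f$ is coercive, that all its critical points are nondegenerate, and that Assumption 2 holds at each of its local minimizers. Then $P_f=P_{\tilde f}$ implies $\nabla f=\nabla\tilde f$ on $\mathbb R^d$.*

**Remark 1.** For such clients, the personalization maps determine $\nabla F$ exactly, however heterogeneous the data are. No bound on $\eta\tau\beta$ is needed, so the local runs may be arbitrarily long. The competitor $\tilde f$ need not be convex or satisfy a Dini condition.

**Theorem 2.** *Let $\Lambda\ge r_*$. There is a constant $C=C(d,\eta,\tau,\mu,\beta,M,\Lambda)$ such that, for all $f,\tilde f\in\mathcal C$ and $0<\delta\le\frac12$,*

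$$\sup_{B_{4\Lambda}}\|P_f-P_{\tilde f}\|\le\delta\quad\Longrightarrow\quad\sup_{B_\Lambda}\|\nabla f-\nabla\tilde f\|\le C\sqrt\delta\,\log\frac1\delta.$$

**Corollary 2.** *If every $f_i$ belongs to $\mathcal C$ and $\delta$ is small, Algorithm 1 returns $\hat x$ with $\|\hat x-x^*\|\le C\sqrt\delta\log(1/\delta)$, where $x^*$ solves (1). Thus accuracy $\epsilon$ is reached in one round with $\mathcal O\big((\epsilon^{-1}\log\epsilon^{-1})^d\big)$ local runs per client.*

**Remark 2.** The error tends to zero with $\eta$ and $\tau$ fixed. By contrast, FedAvg has a bias of first order in $\eta\tau$, and the extrapolation of [11] removes only that leading term. The condition number affects the constants above but not the exponents. The constant $C$ comes from a compactness argument and is not explicit.

## V. Performance Evaluation

We evaluate the guarantees against explicit worst-case instances, without numerical experiments.

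### A. Instance Setup

Let $h=(\mu+\beta)/2$ and $\alpha=1-\eta h$. Each instance is a pair $f,\tilde f$ whose gradients differ at some point $x_0$.

Client 1 holds one of the two losses. The other clients hold $\frac h2\|x-c\|^2$, with $c$ chosen so that $x_0$ solves (1) when client 1 holds $f$. By $\beta$-smoothness, the optima of the two federations are at distance at least

$$\|\nabla f(x_0)-\nabla\tilde f(x_0)\|/(n\beta).\tag{7}$$

A method that receives the same answers from both federations errs by at least half of (7) on one of them. For a randomized method this holds in expectation.

### B. Analytical Results

**Effect of Hessian Regularity:** The Dini condition is the exact threshold.

**Theorem 3.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$ and $\int_0^1\omega(r)\,dr/r=\infty$. There are $f,\tilde f\in C^2(\mathbb R)$, both minimized at $0$ and with second derivatives in $[\mu,\beta]$, such that*

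$$|f''(x)-f''(0)|\le\omega(|x|)\ \text{ for }0<|x|\le1,\qquad P_f=P_{\tilde f},\qquad f'\ne\tilde f'.$$

By (7), strong convexity and a continuous Hessian are not enough for any black-box method to find $x^*$, even with infinitely many exact runs.

**Effect of Noise and of Incomplete Personalization:** One family of instances governs both.

**Theorem 4.** *There are $c,C>0$ such that, for every small $\epsilon>0$, some $C^\infty$ losses $f,\tilde f\in\mathcal C$, both minimized at $0$, satisfy*

1. *$\|P_f-P_{\tilde f}\|\le C\epsilon^2$ on $\mathbb R^d$;*
2. *$P_f=P_{\tilde f}$ outside $B_{C\epsilon}$;*
3. *$\|\nabla f(x_0)-\nabla\tilde f(x_0)\|\ge c\epsilon$ whenever $\|x_0\|=r_*/2$.*

In this instance the other clients are centered at $\frac n{n-1}x_0$, so they also belong to $\mathcal C$. By items 1 and 3, adversarial errors of size $\delta$ force an error $\Omega(\sqrt\delta)$ on every method, for fixed $n$. Hence Theorem 2 and the error bound of Corollary 2 are sharp up to the logarithm.

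By items 2 and 3, a method that never starts a run within distance $r$ of a client's own optimum has worst-case error $\Omega(r)$. This is also sharp up to a logarithm. Indeed, two maps from $\mathcal C$ that agree outside a ball of radius $r$ differ by $\mathcal O(r^2)$ inside it, by Taylor's formula, and Theorem 2 applies. Exact depersonalization therefore requires training from points arbitrarily close to the local optimum.

**Effect of the Remaining Assumptions:** If $\eta\beta>1$ is allowed and $\tau$ is even, quadratics with curvatures $\lambda$ and $2/\eta-\lambda$ have the same personalization map.

If the loss has no minimizer, even analyticity does not help. Take $f(x)=x$ and $\phi(x)=x+\epsilon\sin(2\pi x/(\eta\tau))$ with small $\epsilon$. Then $\phi S_f\phi^{-1}$ is the gradient step of a different analytic loss with the same personalization map.

## VI. Conclusion

We asked whether personalized models alone suffice for depersonalization. They determine the local gradient when the Hessian is Dini continuous at a nondegenerate optimum, and no weaker modulus suffices. With strong convexity and Lipschitz Hessians, recovery is stable with the optimal exponent $1/2$. We leave open the case of degenerate optima, the logarithmic gap in Theorem 2, and the optimal number of runs.

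## Appendix

### A. Proof of Lemmas

Put $a=1-\eta\beta>0$. Under Assumption 1, $DS$ is symmetric and $aI\preceq DS\preceq2I$. Hence $S$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with $\|Sx-Sy\|\ge a\|x-y\|$. The same holds for $\tilde S$. Constants denoted by $C$ may change from line to line.

**Lemma 1 (Propagation and Root Identities).** *Let $f,\tilde f$ satisfy Assumption 1, and put $E=P-\tilde P$. For every $x$,*

$$\|w(Px)\|\ge a^\tau\|w(x)\|-\|E(\tilde Sx)\|-2\|E(x)\|,\tag{8}$$

$$E(x)=\sum_{j=0}^{\tau-1}Q_j(x)\,w(\tilde S^jx),\tag{9}$$

*where $Q_j(x)$ is the average of $D(S^{\tau-1-j})$ over the segment from $\tilde S^{j+1}x$ to $S\tilde S^jx$.*

*Proof.* Since $SP=PS$ and $\tilde S\tilde P=\tilde P\tilde S$, we have

$$w(Px)=\big[P(Sx)-P(\tilde Sx)\big]+E(\tilde Sx)+\big[\tilde S(\tilde Px)-\tilde S(Px)\big].$$

The first bracket has norm at least $a^\tau\|w(x)\|$, and the last has norm at most $2\|E(x)\|$. This gives (8). For (9), telescope the sequence $S^{\tau-j}\tilde S^jx$ over $j=0,\dots,\tau$. ∎

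**Lemma 2 (Trivial Limits).** *Let $A$ be symmetric positive definite. Let $p\in H^1_{\rm loc}(\mathbb R^d)$ satisfy $\int_{B_t}\|\nabla p\|^2\le Ct^N$ for some $N$ and all $t\ge1$. Suppose that*

$$\mathrm{div}(A^{-1}\nabla p)=0\ \text{ weakly},\qquad\sum_{j=0}^{\tau-1}A^{\tau-1-j}\nabla p(A^jx)=0\ \text{ a.e.}\tag{10}$$

*Then $p$ is constant.*

*Proof.* The function $y\mapsto p(A^{-1/2}y)$ is harmonic by Weyl's lemma. By the mean value property, its gradient grows at most polynomially. So $p$ is a polynomial, by Liouville's theorem.

Choose orthonormal coordinates in which $A=\mathrm{diag}(a_1,\dots,a_d)$. Let $c$ be the coefficient of a monomial $x_1^{k_1}\cdots x_d^{k_d}$ in $\partial_lp$. The second equation in (10) gives

$$c\sum_{j=0}^{\tau-1}a_l^{\tau-1-j}\big(a_1^{k_1}\cdots a_d^{k_d}\big)^j=0.$$

The sum is positive, so $c=0$. ∎

**Lemma 3 (Approximate Doubling and Ellipticity).** *Let $f,\tilde f\in\mathcal C$ both be minimized at $0$. Suppose that $\|E\|\le\delta$ on $B_{3\Lambda}$, where $0<\delta\le\min\{\frac12,\Lambda^2\}$. Put*

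$$b=1-\eta\mu,\quad q=\frac{\log a}{\log b},\quad\sigma=\sqrt\delta\log\frac1\delta,\quad m(r)=\sup_{B_r}\|w\|,$$

$$G(x)=\int_0^1\big(t\,DS(x)+(1-t)D\tilde S(x)\big)^{-1}dt.$$

*Then, with $C$ depending only on the parameters in Theorem 2:*

- *(a) $m(tr)\le Ct^q\,(m(r)+\delta)$ whenever $t\ge1$ and $tr\le3\Lambda$;*
- *(b) $\|DS(0)^\tau-D\tilde S(0)^\tau\|\le C\sqrt\delta$;*
- *(c) $|\mathrm{tr}(G\nabla^2\psi)|\le C(\|w\|+\sigma)$ on $B_{2\Lambda}$.*

*Proof.* Both $S$ and $\tilde S$ fix $0$ and are $b$-Lipschitz, so they map each ball $B_r$ into itself.

(a) For $r\le3\Lambda$, (8) gives $m(r)\le a^{-\tau}(m(b^\tau r)+3\delta)$. With $c=3/(1-a^\tau)$, this becomes

$$m(r)+c\delta\le a^{-\tau}\big(m(b^\tau r)+c\delta\big).$$

Starting from radius $tr$, apply this $\lceil\log t/(\tau\log(1/b))\rceil$ times.

(b) The Jacobians $DP$ and $D\tilde P$ are $C$-Lipschitz. For $x\in B_{2\Lambda}$ and a unit vector $e$, Taylor's formula along $\sqrt\delta\,e$ gives $\sqrt\delta\,\|DE(x)e\|\le2\delta+C\delta$. Hence

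$$\|DP-D\tilde P\|\le C\sqrt\delta\quad\text{on }B_{2\Lambda}.\tag{11}$$

Evaluating at $0$ proves (b).

(c) Let $\ell=\log\det DS$, and define

$$L_k(x)=\log\det DP^k(x)=\sum_{j<k\tau}\ell(S^jx)=\sum_{l<k}L_1(P^lx).$$

Define $\tilde\ell$ and $\tilde L_k$ likewise. Since $\ell$ is Lipschitz and $S$ is a contraction, $L_k$ is $C$-Lipschitz uniformly in $k$.

On $B_{2\Lambda}$ we have $\|P^lx-\tilde P^lx\|\le\delta/(1-b^\tau)$ for all $l$. Also $|L_1-\tilde L_1|\le C\sqrt\delta$ there, by (11) and because both determinants are at least $a^{\tau d}$. Therefore

$$|L_k-\tilde L_k|\le Ck\sqrt\delta\ \text{ on }B_{2\Lambda},\qquad|\ell(0)-\tilde\ell(0)|=\tfrac1\tau|L_1(0)-\tilde L_1(0)|\le C\sqrt\delta.$$

Next, $\ell(x)=L_k(x)-L_k(Sx)+\ell(P^kx)$, and the same identity holds with tildes. Subtracting the two gives

$$\begin{aligned}\ell(x)-\tilde\ell(x)={}&(L_k-\tilde L_k)(x)-(L_k-\tilde L_k)(\tilde Sx)\\&-\big[L_k(Sx)-L_k(\tilde Sx)\big]+\ell(P^kx)-\tilde\ell(\tilde P^kx).\end{aligned}$$

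Thus $|\ell-\tilde\ell|\le C(k\sqrt\delta+\|w\|+b^{k\tau})$ on $B_{2\Lambda}$. Take $k=\lceil\log(1/\delta)/\log(1/b)\rceil$.

Finally, $\ell-\tilde\ell=\mathrm{tr}(G\nabla^2\psi)$. This follows by differentiating $\log\det$ along the segment from $D\tilde S$ to $DS$. ∎

### B. Proof of Theorems

**Proof of Theorem 1.** Translate so that $v^*=0$.

*Step 1: agreement at the optimum.* The descent inequality reads $\tilde f(\tilde Sx)\le\tilde f(x)-\frac\eta2\|\nabla\tilde f(x)\|^2$. Since $\tilde S^\tau(0)=P(0)=0$, it forces $\nabla\tilde f(0)=0$.

Put $A=DS(0)$, so that $0\prec A\prec I$. Differentiating $P=\tilde P$ at $0$ gives $D\tilde S(0)^\tau=A^\tau$. Positive definite roots are unique, so $D\tilde S(0)=A$. Hence

$$\nabla\psi(0)=0,\qquad\nabla^2\psi(0)=0.\tag{12}$$

Fix $b<1$ and $r_0\in(0,1]$ such that $\|DS\|\le b$ on $B_{r_0}$.

By (8), $\|w(P^kx)\|\ge a^{k\tau}\|w(x)\|$ for all $k$ and $x$. So it suffices to show that $w$ vanishes on some ball $B_r$. Suppose that it does not.

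*Step 2: an invariant measure.* On $B_{r_0}$, the $j$-th term of (5) is at most $C\omega(b^jr_0)$ in absolute value. These bounds are summable by Assumption 2. So $U$ is continuous on $B_{r_0}$, and $U(0)=0$.

Let $R=\tilde S^{-1}\circ S$. This diffeomorphism commutes with $P$, and it satisfies $R(0)=0$ and $DR(0)=I$. Taking determinants in $P^kR=RP^k$ gives

$$\det DP^k(Rx)\,\det DR(x)=\det DR(P^kx)\,\det DP^k(x).$$

For $x$ near $0$, divide by $\det DP^k(0)$ and let $k\to\infty$. We obtain

$$e^{U(Rx)}\det DR(x)=e^{U(x)}.\tag{13}$$

Thus $R$ preserves the measure $e^Udx$ near the origin.

Moreover, $\tilde S(Rx)-\tilde S(x)=w(x)$. Hence

$$Rx=x+K(x)w(x),\tag{14}$$

where $K(x)$ is the inverse of the average of $D\tilde S$ over the segment $[x,Rx]$. The matrix $K$ is symmetric and continuous, with $\|K\|\le1/a$ and $K(0)=A^{-1}$.

*Step 3: magnification.* For $r\le r_0$ we have $P(B_r)\subset B_{b^\tau r}$, and $\det DP\ge a^{\tau d}$. With (8), this gives

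$$\int_{B_{b^\tau r}}\|w\|^2\ge\int_{B_r}\|w(Px)\|^2\det DP(x)\,dx\ge a^{\tau(d+2)}\int_{B_r}\|w\|^2.\tag{15}$$

Define

$$\nu_r^2=\int_{B_1}\|w(rx)\|^2dx>0,\qquad\psi_r(x)=\frac{\psi(rx)-c_r}{r\nu_r},\qquad\epsilon_r=\frac{\nu_r}r,$$

where the constant $c_r$ gives $\psi_r$ mean zero on $B_1$. Iterating (15) yields constants $C,N$ such that

$$\int_{B_1}\|\nabla\psi_r\|^2=1,\qquad\int_{B_t}\|\nabla\psi_r\|^2\le Ct^N\quad(1\le t\le r_0/r).\tag{16}$$

By the Poincaré inequality and Rellich's theorem, along some sequence $r\to0$ we have $\psi_r\to p$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The limit has mean zero on $B_1$ and inherits the growth bound in (16).

By (12), we also have

$$\epsilon_r\to0,\qquad\epsilon_r\psi_r=r^{-2}\big(\psi(r\,\cdot)-c_r\big)\to0\ \text{ in }C^2_{\rm loc}.\tag{17}$$

*Step 4: the limit solves the elliptic equation and is not constant.* By (14),

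$$R_r(x):=R(rx)/r=x+\epsilon_rK(rx)\nabla\psi_r(x).$$

Let $\chi\in C^2$ be supported in $B_t$, with $t\ge1$. For $r$ small, depending only on $t$, the function $\chi\circ R_r$ is supported in $B_{t+1}$. By (13),

$$\int\big(\chi(R_rx)-\chi(x)\big)e^{U(rx)}dx=0.$$

Expand $\chi(R_rx)$ to first order, divide by $\epsilon_r$, and bound the remainder using (16). This gives

$$\Big|\int\nabla\chi\cdot K_r\nabla\psi_r\Big|\le C_t\,\epsilon_r\|\nabla^2\chi\|_\infty,\qquad K_r(x):=e^{U(rx)}K(rx).\tag{18}$$

Here $C_t$ does not depend on $\chi$ or $r$, and $K_r\to A^{-1}$ locally uniformly. Letting $r\to0$ with $\chi$ fixed proves the first equation in (10).

Now take $\chi=\zeta\psi_r$, where $\zeta\ge0$ is smooth, supported in $B_2$, and equal to $1$ on $B_1$. By (17), the right side of (18) tends to zero. For small $r$ we have $K_r\succeq I$ on $B_2$, because $A^{-1}\succ I$. Hence

$$1\le\int\zeta\,\nabla\psi_r\cdot K_r\nabla\psi_r\le\Big|\int\psi_r\,\nabla\zeta\cdot K_r\nabla\psi_r\Big|+o(1)\le C\|\psi_r\|_{L^2(B_2)}+o(1).$$

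Strong convergence in $L^2$ gives $p\ne0$. Since $p$ has mean zero on $B_1$, it is not constant.

*Step 5: the limit solves the root equation.* Put $T_{j,r}(x)=\tilde S^j(rx)/r$. Since $E=0$, identity (9) becomes

$$\sum_{j=0}^{\tau-1}Q_j(rx)\,\nabla\psi_r(T_{j,r}x)=0.$$

As $r\to0$, we have $Q_j(r\,\cdot)\to A^{\tau-1-j}$ locally uniformly, and $T_{j,r}^{\pm1}\to A^{\pm j}$ in $C^1_{\rm loc}$.

Test the identity against a compactly supported smooth vector field, and substitute $y=T_{j,r}x$ in the $j$-th term. The factor multiplying $\nabla\psi_r(y)$ is then supported in a fixed ball and converges uniformly. Weak convergence gives the second equation in (10).

By Lemma 2, $p$ is constant. This contradicts Step 4. ∎

**Proof of Corollary 1.** By coercivity and the descent inequality, every orbit of $S$ is bounded, and its gradients and steps tend to zero. Its limit set is therefore a connected set of critical points. Critical points are isolated, so the orbit converges.

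There are countably many critical points. Those that are not local minimizers have a negative Hessian eigenvalue. We use the following result of [18]: for a $C^2$ function with $\beta$-Lipschitz gradient and $\eta<1/\beta$, the starting points from which gradient descent converges to such a point form a null set.

Thus the basins of the local minimizers have a dense union. Theorem 1 and continuity complete the proof. ∎

**Proof of Theorem 2.** It suffices to treat small $\delta$, since the gradients are uniformly bounded on $B_\Lambda$.

*Step 1: centering.* The map $\tilde P$ is a $b^\tau$-contraction, where $b=1-\eta\mu$. So the two minimizers are within $\delta/(1-b^\tau)$ of each other. Translate each loss so that its minimizer is at $0$. The translated maps differ by at most $C\delta$ on $B_{3\Lambda}$.

Undoing the translations changes the gradient difference by at most $C\delta$, and it moves $B_{2\Lambda}$ onto a set containing $B_\Lambda$. It is therefore enough to prove $m(2\Lambda)\le C\sigma$ in the setting of Lemma 3. By Lemma 3(a), this follows once we find a radius $r_1\le2\Lambda$ and a constant $C$, both uniform over that setting, with $m(r_1)\le C\sigma$.

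*Step 2: a contradicting sequence.* Suppose that no such $r_1$ and $C$ exist. Then for every large $k$ there is a pair as in Lemma 3, with tolerance $\delta_k$, such that

$$m_k:=m(1/k)>k\sigma_k.$$

We suppress the index $k$ on the maps. Since $w(0)=0$ and $\|Dw\|\le1$, we have $m_k\le1/k$. Hence $\delta_k\to0$, $\sigma_k/m_k\to0$ and $\delta_k/m_k\to0$.

Pass to a subsequence along which $DS(0)\to A$, where $aI\preceq A\preceq bI$. By Lemma 3(b) and uniqueness of positive definite roots, $D\tilde S(0)\to A$ as well. The Jacobians are uniformly Lipschitz. So, locally uniformly in $x$,

$$G(x/k)\to A^{-1},\qquad Q_j(x/k)\to A^{\tau-1-j},\qquad k\,\tilde S^j(x/k)\to A^jx.\tag{19}$$

*Step 3: compactness.* Put $p_k(x)=k\,(\psi(x/k)-\psi(0))/m_k$. Then $\sup_{B_1}\|\nabla p_k\|=1$. Lemma 3(a) gives $\sup_{B_t}\|\nabla p_k\|\le Ct^q$ for $1\le t\le2\Lambda k$. Lemma 3(c) gives

$$\big|\mathrm{tr}\big(G(x/k)\nabla^2p_k(x)\big)\big|\le\frac Ck\Big(\|\nabla p_k(x)\|+\frac{\sigma_k}{m_k}\Big)\to0\quad\text{locally uniformly.}$$

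We use the interior estimate [19, Theorem 9.11]. For $1<s<\infty$, $u\in C^2$ and continuous, uniformly elliptic coefficients $\mathsf G$, it states that

$$\|u\|_{W^{2,s}(B_t)}\le C\big(\|u\|_{L^s(B_{2t})}+\|\mathrm{tr}(\mathsf G\nabla^2u)\|_{L^s(B_{2t})}\big).$$

The constant depends only on $d,s,t$, the ellipticity bounds and the modulus of continuity of $\mathsf G$. These are uniform for $\mathsf G=G(\cdot/k)$, which is uniformly Lipschitz and lies between $I$ and $a^{-1}I$.

Take $s>d$. A subsequence of $p_k$ converges to some $p$, weakly in $W^{2,s}_{\rm loc}$ and strongly in $C^1_{\rm loc}$. The limit has polynomial growth, satisfies $\sup_{B_1}\|\nabla p\|=1$, and solves the first equation in (10).

*Step 4: conclusion.* Evaluating (9) at $x/k$ and dividing by $m_k$ gives

$$\Big\|\sum_{j=0}^{\tau-1}Q_j(x/k)\,\nabla p_k\big(k\,\tilde S^j(x/k)\big)\Big\|\le\frac{\delta_k}{m_k}\to0.$$

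By (19), $p$ solves the second equation in (10). Lemma 2 makes $p$ constant, which is a contradiction. ∎

**Proof of Corollary 2.** The map $E=P_{f_i}-P_{\hat f_i}$ has norm at most $2\delta$ on $Z$, and its Jacobian is $C$-Lipschitz. Each $x\in B_{4\Lambda}$ is a convex combination $\sum_z\lambda_zz$ of the vertices of one lattice cube. Taylor's formula at $x$ gives $\|\sum_z\lambda_zE(z)-E(x)\|\le Cd\,\delta$. Hence $\|E\|\le C\delta$ on $B_{4\Lambda}$.

Since $\mu\|x^*\|\le\|\nabla F(0)\|\le\beta r_*$, we have $x^*\in B_\Lambda$. Strong convexity and Theorem 2 then give

$$\mu\|\hat x-x^*\|\le\Big\|\frac1n\sum_i\big(\nabla\hat f_i-\nabla f_i\big)(x^*)\Big\|\le C\sqrt\delta\log\frac1\delta.$$

Finally, $|Z|=\mathcal O(\delta^{-d/2})$. Choose $\sqrt\delta$ to be a small multiple of $\epsilon/\log(1/\epsilon)$. ∎

**Proof of Theorem 3.** The construction follows the idea of Pixton's commuting $C^1$ diffeomorphisms [20]. It uses an action of the affine group on an interval, of the kind discussed in [21].

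Let $J=[-\frac\pi2,\frac\pi2]$ and $\theta(u)=\sinh(\tan u)$. Define two families of maps of $J$, fixing its endpoints, by

$$\mathsf T_c(u)=\theta^{-1}(\theta(u)+c),\qquad\mathsf E_s(u)=\theta^{-1}(e^{-s}\theta(u)).$$

They are the flows of the vector fields $\cos^2u/\cosh(\tan u)$ and $-\cos^2u\,\tanh(\tan u)$. Both fields are $C^1$ on $J$, and both vanish at the endpoints together with their derivatives. So $\mathsf T_c$ and $\mathsf E_s$ are $C^1$ diffeomorphisms with derivative $1$ at the endpoints, and

$$|\log\mathsf T_c'|\le C|c|,\qquad|\log\mathsf E_s'|\le C|s|,\qquad\mathsf E_s\mathsf T_c=\mathsf T_{ce^{-s}}\mathsf E_s.\tag{20}$$

For $j\in\mathbb Z$, let $\iota_j$ be the increasing affine map from $J$ onto $I_j=[\alpha^{j+1},\alpha^j]$. Fix a small $\gamma>0$. Put $s_j=\gamma\,\omega(\alpha^{j+1})$ for $j\ge0$ and $s_j=0$ for $j<0$, and let $c_j=\gamma\exp(-\sum_{l<j}s_l)$.

As $j\to\infty$ we have $s_j\to0$. The Dini integral diverges, so $\sum_js_j=\infty$, and hence also $c_j\to0$.

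Define $S$ and $\phi$ as follows:

- $S=\iota_{j+1}\mathsf E_{s_j}\iota_j^{-1}$ on each $I_j$, and $S(x)=\alpha x$ for $x\le0$.
- $\phi=\iota_j\mathsf T_{c_j}\iota_j^{-1}$ on $I_j$ when $\tau$ divides $j$, and $\phi$ is the identity elsewhere.

The derivatives match at the endpoints of the intervals. As $x\to0$, we have $S'(x)\to\alpha$ and $\phi'(x)\to1$. So both maps are $C^1$ diffeomorphisms of $\mathbb R$.

By the last identity in (20), $\phi$ commutes with $S^\tau$. Thus $\tilde S=\phi S\phi^{-1}$ satisfies $\tilde S^\tau=S^\tau$. On $I_{-1}$, however, $\tilde S=\phi\circ S\ne S$.

Define the losses by $f'(x)=(x-Sx)/\eta$ and $\tilde f'(x)=(x-\tilde Sx)/\eta$. By (20), both second derivatives are within $C\gamma$ of $h$. Also, for $x\in I_j$ with $j\ge0$,

$$|f''(x)-f''(0)|\le Cs_j\le C\gamma\,\omega(x).$$

A small enough $\gamma$ gives all the required bounds. ∎

**Proof of Theorem 4.** Let $f(x)=\frac h2\|x\|^2$, so that $Sx=\alpha x$. Put $\bar r=r_*/2$ and

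$$g(r)=1-\cos\Big(\frac{2\pi\log(r/\bar r)}{\tau\log\alpha}\Big).$$

Then $g(\alpha^\tau r)=g(r)$, $g(\bar r)=0$ and $g(\alpha\bar r)=1-\cos(2\pi/\tau)>0$.

Let $\zeta$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a small fixed $\gamma>0$ and $0<\epsilon\le\min\{1,\alpha\bar r/2\}$, define

$$\phi(x)=\Big(1+\gamma\epsilon\,g(\|x\|)\,\zeta(\|x\|/\epsilon)\Big)x.$$

This map is the identity on $B_\epsilon$. Outside $B_\epsilon$ it satisfies

$$\|D\phi-I\|\le C\gamma\epsilon,\qquad\|D^2\phi(x)\|\le C\gamma\epsilon/\|x\|\le C\gamma.$$

So $\phi$ is a smooth radial diffeomorphism.

The map $\tilde S=\phi S\phi^{-1}$ is smooth and radial, hence a gradient. It therefore equals $S_{\tilde f}$ for a smooth loss $\tilde f$ with $\nabla\tilde f(0)=0$. From $D\tilde S(\phi(x))=\alpha\,D\phi(\alpha x)\,D\phi(x)^{-1}$, the Jacobian $D\tilde S$ is within $C\gamma$ of $\alpha I$ and is $C\gamma$-Lipschitz. Thus $\tilde f\in\mathcal C$ when $\gamma$ is small.

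By the periodicity of $g$,

$$(\tilde P-P)(\phi(x))=\phi(\alpha^\tau x)-\alpha^\tau\phi(x)=\gamma\epsilon\,\alpha^\tau g(\|x\|)\Big[\zeta\big(\alpha^\tau\|x\|/\epsilon\big)-\zeta\big(\|x\|/\epsilon\big)\Big]x.$$

This vanishes for $\|x\|\ge2\epsilon\alpha^{-\tau}$ and is $\mathcal O(\epsilon^2)$ otherwise, which proves items 1 and 2.

If $\|x_0\|=\bar r$, then $\phi(x_0)=x_0$. Hence $\tilde Sx_0-Sx_0=\gamma\epsilon\,g(\alpha\bar r)\,\alpha x_0$, which proves item 3. ∎
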